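# Linear Variance Reduction Needs Three Memory Slots: The Complexity of In-Place Momentum Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimizer can keep its momentum in the slot to which backpropagation adds gradients, and so run in the two memory slots of plain SGD. This work determines what that layout costs on sums of $N$ smooth functions. A method that combines the two slots linearly needs $\Omega(NL\Delta_f/\delta^2)$ gradient evaluations to reach gradient norm $\delta$, which is the cost of full-batch gradient descent. On strongly convex sums it needs $\Omega(N\sqrt\kappa\log(1/\delta))$. Both bounds hold for every sample order and all real coefficients, even when these are chosen with full knowledge of the objective. Three slots are known to suffice for variance reduction, so three is the exact requirement for linear methods. We also show that an entrywise rounding of the weights restores the optimal nonconvex rate in two slots.

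**Index Terms:** Memory-efficient optimization, variance reduction, momentum, lower bounds

## I. Introduction

We study the finite-sum problem
$$
\min_{X\in\mathbb R^{m\times n}} f(X)=\frac1N\sum_{i=1}^N f_i(X), \tag{1}
$$
where $f_i$ is the loss on the $i$-th training example. Call an array of $mn$ numbers a *slot*. On an automatic differentiation platform, SGD occupies two slots. One holds the weights, and backpropagation adds the gradient to the other.

He et al. [1] observed that momentum fits in the same two slots. If the second slot is scaled rather than cleared before each backward pass, it holds
$$
M_{t+1}=\beta M_t+(1-\beta)\nabla f_{i_t}(X_t),
$$
and the gradient never exists on its own. Their method, Alada, combines this with a rank-one preconditioner. In the stochastic setting it reaches gradient norm $\delta$ in $\mathcal O(\delta^{-5})$ iterations.

The momentum is there to suppress sampling noise, and the strongest known way of doing so is variance reduction. SARAH and its relatives [2]–[5] carry a single momentum-like matrix between iterations. Their cost on (1) is independent of the noise level and can be far below that of full-batch methods. We ask whether this is attainable when the momentum lives in the gradient slot.

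For linear updates the answer is no. No choice of step-sizes, decay factors, loss weights, weight decay or sample order improves on the full-batch complexity. One rounding operation changes the answer. Table I summarizes the results, with $L$ the smoothness constant, $\Delta_f$ the initial gap and $\kappa$ the condition number.

**Table I.** Gradient evaluations needed to reach gradient norm $\delta$ (nonconvex) or relative distance $\delta$ (strongly convex).

| Memory | Nonconvex | Strongly convex |
|---|---|---|
| Two slots, linear | $\Theta(NL\Delta_f/\delta^2)$, Theorem 1 | $\Omega(N\sqrt\kappa\log\frac1\delta)$, Theorem 2 |
| Three slots, linear | $\mathcal O(N+\sqrt NL\Delta_f/\delta^2)$ [3]–[5] | $\mathcal O((N+\kappa)\log\frac\kappa\delta)$ [2] |
| Two slots, with rounding | $\mathcal O(N+\sqrt NL\Delta_f/\delta^2)$, Corollary 2 | not studied here |

*Notation.* We use the Euclidean norm for vectors and the Frobenius norm for slots, and we measure Hessians in the operator norm. The $k$-th coordinate of $y\in\mathbb R^D$ is $y^{(k)}$. The span of the first $k$ coordinate vectors is $E_k$, with $E_0=\{0\}$ and $E_k=\mathbb R^D$ for $k\ge D$. Throughout, $\theta:\mathbb R\to[0,1]$ is a fixed $C^\infty$ function that equals $1$ on $(-\infty,1]$, vanishes on $[2,\infty)$, and has $|\theta'|\le2$.

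## II. Preliminaries on in-place methods

A step of an in-place method adds a multiple of one gradient to the second slot, and then replaces both slots by linear combinations of them.

**Definition 1.** A *schedule* is a list of indices $i_t\in\{1,\dots,N\}$ and real numbers $\gamma_t,\alpha_t,\eta_t,\nu_t,\beta_t$. Its *two-slot run* from $X_0$ is given by $M_0=0$ and
$$
\tilde M_t=M_t+\gamma_t\nabla f_{i_t}(X_t),\qquad
\begin{cases}X_{t+1}=\alpha_tX_t+\eta_t\tilde M_t,\\ M_{t+1}=\nu_tX_t+\beta_t\tilde M_t.\end{cases} \tag{2}
$$
Time $t$ is *active* if $\gamma_t\ne0$.

The coefficients may be negative, arbitrarily large or arbitrarily small. Our lower bounds hold for all schedules on one fixed instance, so it does not matter how a schedule is produced. Randomization, line searches, normalization and norm clipping are covered. So are gradient accumulation, shuffling and repeated use of a sample.

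For comparison, the SARAH recursion is
$$
X_{t+1}=X_t-\eta M_t,\qquad M_{t+1}=M_t-\nabla f_{i_t}(X_t)+\nabla f_{i_t}(X_{t+1}). \tag{3}
$$
Its state consists of two matrices, yet it is not of the form (2). Subtracting the old gradient first destroys the direction $M_t$, and moving first destroys the point $X_t$. A third slot holding a copy of $M_t$ removes the conflict.

This conflict does not by itself give a lower bound. A run may undo its steps, form finite differences of any order at any scale, and magnify whatever survives the cancellation. The proof has to exclude all such schemes.

## III. Complexity of linear two-slot methods

We use the following standard assumptions.

**Assumption 1.** $f(X_0)-\inf f\le\Delta_f$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$, and let $L,\Delta_f,\delta>0$ satisfy $cL\Delta_f\ge\delta^2$. There are a finite-dimensional instance of (1) and a point $X_0$, satisfying Assumptions 1 and 2, such that every two-slot run from $X_0$ has*
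$$
\|\nabla f(X_t)\|>\delta\qquad\text{for all }t\le(N-1)\left\lfloor \frac{cL\Delta_f}{\delta^2}\right\rfloor .
$$

Full-batch gradient descent is a two-slot run, and it succeeds within $N\lceil2L\Delta_f/\delta^2\rceil$ evaluations. The bound is therefore tight. Strong convexity does not remove the obstruction.

**Theorem 2.** *Let $N\ge2$ and $R\ge1$ be integers, and let $\mu>0$ and $\kappa=L/\mu\ge9$. There are a finite-dimensional instance of (1) with $\mu I\preceq\nabla^2f_i\preceq LI$ and a point $X_0$, different from the minimizer $X_*$, such that every two-slot run from $X_0$ has*
$$
\|X_t-X_*\|\ge\tfrac12e^{-12R/\sqrt\kappa}\,\|X_0-X_*\|\qquad\text{for all }t\le(N-1)R .
$$

**Remark (Value of the third slot).** In the nonconvex case, the third slot saves a factor of order $\sqrt N$ once $L\Delta_f/\delta^2\ge\sqrt N$. In the strongly convex case it saves the same factor when $\kappa=N$ and $\delta\le1/\kappa$.

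Alada divides its step by a matrix of row and column statistics. This does not help.

**Corollary 1 (Factored preconditioners).** *Theorems 1 and 2 hold, on square matrices, for Algorithm 2 of [1] with arbitrary step-sizes, decay parameters, loss weights and sample order.*

Both theorems follow from one construction. It turns a hard function for full-batch methods into a finite sum on which each unit of progress costs about $N/2$ evaluations.

**Definition 2.** A compactly supported $C^\infty$ function $\psi$ on $\mathbb R^D$ is a *chain* with margin $\varepsilon>0$ if, for all $k<D$ and $y\in E_k$,

- $\nabla\psi(y)\in E_{k+1}$, and
- $\nabla\psi(y)\in E_k$ when $k\ge1$ and $|y^{(k)}|\le\varepsilon$.

**Proposition 1.** *Let $\psi$ be a chain, let $g(y)=\frac12\|y\|^2+\psi(y)$, and suppose $\lambda I\preceq\nabla^2g\preceq\Lambda I$. Fix $N\ge2$ and $R\ge1$. There are $C^\infty$ functions $f_1,\dots,f_N$ of a finite-dimensional variable $x=(y,z)$, and a point $x_0=(0,z^0)$, with the following properties.*

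*(a) $(\lambda-\frac14)I\preceq\nabla^2f_i\preceq(\Lambda+\frac14)I$ for all $i$.*

*(b) $f(y,z^0)-f(x_0)=g(y)-g(0)$ for all $y$. For all $x=(y,z)$,*
$$
f(x)-f(x_0)\ge\min\{0,\;g(y)-g(0)\},\qquad\|\nabla f(x)\|\ge\min\{1,\;\|\nabla g(y)\|\}.
$$

*(c) Every two-slot run $x_t=(y_t,z_t)$ from $x_0$ has $y_t\in E_{2R}$ for all $t\le(N-1)R$.*

The construction has three ingredients.

1. The variable $z$ contains *probes*. These are auxiliary problems that start at their minimizers, but that individual samples push away from them.
2. If a schedule keeps all probes near their starting points, then $y$ moves almost along a straight line until every sample has been used. A straight line cannot follow the turns of a chain. This is the only step that uses the number of slots.
3. A sequence of nested gates hides $\psi$ whenever the probes are displaced. With a single gate, a run could subtract the gradients on its two sides and cancel the noise. With nested gates, each evaluation can get past at most one of them.

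All proofs are in the appendices.

**Remark (Scope).** The dimension and the gradient variance of our instances are finite but extremely large, and the proof does not estimate them. The three-slot bounds in Table I depend on neither quantity, and it is guarantees of this kind that we exclude. We do not exclude two-slot bounds that depend on the variance or the dimension. Entrywise nonlinear steps, such as sign updates, are outside (2). So are fused implementations that write a gradient directly into the weights [6].

## IV. Implementation of variance reduction in two slots

The third slot in (3) serves only to remember a descent direction during one backward pass. A coarse direction is enough, and it fits in the lowest digits of the weights.

Let $J=\lceil\frac12\log_2(2mn)\rceil$ and $S=2J+3$. Given $M$ with $s=\|M\|$, let $\hat M$ keep the sign of each entry and round its magnitude down to the set $\{0,2^{-J}s,\dots,2^{-1}s,s\}$. Given $s$, each entry of $\hat M$ is described by a symbol $c\in\{0,\dots,S-1\}$.

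The entries rounded to zero have total squared size at most $mn4^{-J}s^2\le s^2/2$. Every other entry keeps at least half of its size. Hence
$$
\langle M,\hat M\rangle\ge\|\hat M\|^2\ge\tfrac18\|M\|^2 . \tag{4}
$$

We store the symbol $c$ by moving the corresponding weight to the nearest point of $h(\mathbb Z+c/S)$, where $h>0$ is a small mesh. The method is stated for $f(X)=\mathbb E\,F(X;\xi)$, which includes (1).

**Algorithm 1** (recursive momentum in two slots). The inputs are $X=X_0$, a period $B$, a step-size $\eta$ and a mesh $h$. For $t=0,\dots,T-1$:

1. If $B$ divides $t$, clear $M$ and accumulate into it the average of $B$ gradients at $X$.
2. Save the scalar $s=\|M\|$. Store the symbols of $\hat M$ in $X$, and call the result $X'_t$.
3. Draw $\xi_t$ and accumulate $M\leftarrow M-\nabla F(X;\xi_t)$.
4. Entry by entry, read the symbol from $X$ and set $X\leftarrow X-\eta\hat M$.
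5. Accumulate $M\leftarrow M+\nabla F(X;\xi_t)$.

The method uses two slots and a constant number of scalars. The symbols borrow $\lceil\log_2S\rceil$ bits of precision from each weight, which is at most six when $mn\le2^{59}$.

## V. Convergence

For the upper bound, Assumption 2 can be weakened.

**Assumption 3.** The gradients $\nabla F(X;\xi)$ are unbiased, and
$$\mathbb E\|\nabla F(X;\xi)-\nabla F(X';\xi)\|^2\le L^2\|X-X'\|^2\qquad\text{for all }X,X'.$$
Given the past, the average in step 1 is unbiased and has variance at most $\sigma^2/B$.

On (1) we take $B=N$ and use every sample once in step 1, so that $\sigma=0$.

**Theorem 3.** *Under Assumptions 1 and 3, Algorithm 1 with $\eta=1/(4L\sqrt B)$ satisfies*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(X'_t)\|^2\le\frac{272L\Delta_f\sqrt B}{T}+\frac{144\sigma^2}{B}+5000\,B^2L^2h^2mn .
$$

The first two terms have the same form as for the three-slot method. The last is the price of writing into the weights, and it equals $\delta^2/2$ when $h=\delta/(100BL\sqrt{mn})$. The algorithm makes at most $3T+B$ evaluations. Stopping after step 2 of a uniformly random iteration gives the following.

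**Corollary 2 (Optimal rates).** *On (1), Algorithm 1 returns a point with $\mathbb E\|\nabla f\|^2\le\delta^2$ after $\mathcal O(N+\sqrt NL\Delta_f/\delta^2)$ evaluations. With independent samples of gradient variance at most $\sigma^2$, where $\sigma\ge\delta$, taking $B$ of order $\sigma^2/\delta^2$ gives $\mathcal O(\sigma^2/\delta^2+L\Delta_f\sigma/\delta^3)$ evaluations.*

**Remark (Comparison to Alada).** These rates match the lower bounds for methods with unlimited memory under mean-squared smoothness [5], [7]. The memory layout of [1] thus supports the optimal $\delta^{-3}$ rate. Note that the $\delta^{-5}$ bound of [1] assumes smoothness of $f$ only.

## VI. Related work

The memory used by variance reduction has decreased over time. SAG stores $N$ gradients [8], and SVRG stores a snapshot and its full gradient [9]. The recursive methods [2]–[5] run in three slots. Theorems 1 and 2 show that this progression ends there for linear methods.

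The closest lower bounds identify other resources that variance reduction needs. Woodworth and Srebro [10] proved that deterministic methods need order $N\sqrt\kappa$ evaluations, so randomization is necessary. Arjevani [11] showed that a method must know which component it is evaluating. Lower bounds for shuffled SGD, such as [12], concern constant step-sizes without momentum. To our knowledge, no earlier bound for finite sums separates methods by their number of slots.

Memory-query tradeoffs [13], [14] count bits and allow arbitrary algorithms. They concern nonsmooth problems and do not distinguish constant multiples of the dimension. Goujaud et al. [15] showed that heavy ball with constant parameters does not accelerate on smooth strongly convex functions. Accumulating into an occupied register goes back at least to Williamson's low-storage Runge–Kutta schemes [16].

Our chains adapt those of Carmon et al. [17] and Nesterov [18], with the flat region used in [10]. The interpolation in Appendix A is a simple form of Kergin's [19]. Algorithm 1 combines (3) with power-of-two quantization similar to [20], and its analysis follows [3], [4].

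## VII. Conclusion

Keeping the momentum in the gradient slot has a sharp cost for linear methods. On nonconvex finite sums they are no better in the worst case than full-batch gradient descent. On strongly convex sums they cannot beat the accelerated full-batch rate. A third slot removes both obstructions, and a few low-order bits of each weight remove the first. It remains open whether linear two-slot methods can attain the $\delta^{-3}$ rate when the variance is bounded.

## Appendix A. Runs that leave the probes at rest

Fix $D$, $T$, $N$ and a compactly supported $C^\infty$ function $\psi$ on $\mathbb R^D$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^D$ of degree at most $2T$. For an index $j$, a point $a\in\mathbb R^D$ and $\phi\in\mathcal P$, the *probe* $(j,a,\phi)$ is the run started at $a$ on the components
$$
\phi_i=\phi\quad(i\ne j),\qquad\phi_j=-(N-1)\phi-N\langle a,\cdot\rangle .
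$$
These components have average $-\langle a,\cdot\rangle$.

Given a schedule of length $T$, let $P^j_t(a,\phi)$ be the weight slot of this probe at time $t$. Both slots are polynomials in $(a,\phi)$, and a step multiplies the bound on their degree by at most $2T$. So their degree is at most $(2T)^T$, whatever the schedule.

A *grid* $\mathcal G$ is a product set in $\mathbb R^D\times\mathcal P$ with $(2T)^T+1$ values on each axis. The maximum over $\mathcal G$ is a norm on the finite-dimensional space of polynomials of that degree.

**Lemma 1.** *For every grid $\mathcal G$ and every $A>0$ there is $\rho>0$ with the following property. Suppose a schedule of length $T$ satisfies*
$$
\|P^j_t(a,\phi)-a\|\le\rho\qquad\text{for all active }t,\text{ all }j,\text{ and all }(a,\phi)\in\mathcal G. \tag{5}
$$
*Let $y_t$ be its run from $0$ when every component equals $\psi$. Let $t_1<t_2<t_3$ be active times at which $y_t\in\operatorname{supp}\psi$, and suppose some index is not used in $[t_1,t_3]$. Then the triangle $y_{t_1}y_{t_2}y_{t_3}$ has area less than $A$.*

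*Proof.* Otherwise there is a sequence of counterexamples with $\rho\to0$. All limits below are along this sequence, and we pass to subsequences freely.

We may assume that the active times, the times $t_1,t_2,t_3$ and the unused index $j$ are fixed. We may also assume that each active $t\in[t_1,t_3]$ is of one of two kinds:

- *finite*: $y_t$ converges to a point $\bar y_t$;
- *remote*: $\|y_t\|\to\infty$ and $y_t\notin\operatorname{supp}\psi$.

The times $t_1,t_2,t_3$ are finite. It suffices to show that all the limits $\bar y_t$ are collinear.

*Step 1: replacing $\psi$ by a polynomial.* For a smooth function $u$ and a point $p$,
$$
u(y)=u(p)+\sum_{k}(y-p)^{(k)}\int_0^1\partial_ku\big(p+s(y-p)\big)\,ds .
$$
The integrals are smooth in $y$. Their derivatives of order $l$ are bounded by those of $u$ of order $l+1$.

List the point $y_t$ twice for each finite $t$, obtaining $p_1,\dots,p_r$ with $r\le2T$. Apply the identity to $\psi$ at $p_1$, to the resulting integrals at $p_2$, and so on. This writes $\psi$ as a polynomial $\phi\in\mathcal P$ plus terms of the form
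$$(y-p_1)^{(k_1)}\cdots(y-p_r)^{(k_r)}\times(\text{a smooth function}).$$
At each listed point, two factors of every such term vanish. Therefore
$$
\nabla\phi(y_t)=\nabla\psi(y_t)\qquad\text{for every finite }t. \tag{6}
$$
The listed points are bounded, so the coefficients of $\phi$ are bounded along the sequence.

*Step 2: matching each finite point with a probe.* Write $P_t(a)$ and $V_t(a)$ for the two slots of the probe $(j,a,\phi)$. By (5) and the equivalence of norms, all coefficients of the polynomial $(a,\phi')\mapsto P_t^j(a,\phi')-a$ tend to zero at active times. Hence $P_t$ tends to the identity in $C^1$ on every ball.

Fix a closed ball $\mathcal B$ containing the unit neighborhoods of all $\bar y_t$. For active $t$, uniformly over distinct $a,a'\in\mathcal B$,
$$
P_t(a)-P_t(a')=a-a'+o(\|a-a'\|). \tag{7}
$$
For finite $t$, the map $a\mapsto y_t+a-P_t(a)$ is eventually a contraction of $\mathcal B$. So there is a unique $a_t\in\mathcal B$ with $P_t(a_t)=y_t$, and $a_t\to\bar y_t$.

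Let $v_t$ be the second slot of the run $y_t$, and put
$$
q_t=v_t-V_t(a_t).
$$
By (6) and $i_t\ne j$, the accumulation at time $t$ does not change this difference.

We may assume that either $q_t=0$ along the whole sequence, or $q_t/\|q_t\|$ converges. In the first case let $\ell_t=\{\bar y_t\}$. In the second let $\ell_t$ be the line through $\bar y_t$ in the limiting direction. We will show that $\ell_t\subseteq\ell_s$ whenever $s<t$ are successive finite times.

Consider any two successive active times $s<t$. The slots at time $t$ arise from the slots just after the accumulation at $s$ by one linear map, which is the same for all runs. Call its coefficients $\alpha,\eta,\nu,\beta$, as in (2). Comparing $y$ with the probe started at $a_s$ gives
$$
y_t=P_t(a_s)+\eta q_s,\qquad v_t=V_t(a_s)+\beta q_s\qquad\text{if $s$ is finite.} \tag{8}
$$
Eliminating the old second slot gives $\eta v_t-\beta y_t=(\eta\nu-\alpha\beta)y_s$, and the same identity holds for every probe. Subtracting the identity for the probe started at $a_t$ gives
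$$
\eta q_t=(\eta\nu-\alpha\beta)\big(y_s-P_s(a_t)\big)\qquad\text{if $t$ is finite.} \tag{9}
$$

*Step 3: successive finite times $s<t$ with no remote time between them.* If $\eta q_s=0$ along the sequence, then (8) gives $a_t=a_s$ and $q_t=\beta q_s$. Hence $\ell_t\subseteq\ell_s$.

Otherwise we may assume $\eta q_s\ne0$ throughout. By (8), $\eta q_s=P_t(a_t)-P_t(a_s)$, so $a_t\ne a_s$. By (9), $q_t$ is a multiple of $P_s(a_s)-P_s(a_t)$. By (7), both vectors have the same limiting direction as $a_t-a_s$, up to sign, unless $q_t=0$. Since $a_t-a_s\to\bar y_t-\bar y_s$, we again get $\ell_t\subseteq\ell_s$.

*Step 4: successive finite times $s<t$ with remote times between them.* Let $s'$ and $t'$ be the first and last of these remote times. Both slots of the probe $(j,a,0)$ are scalar multiples of $a$. Write its weight slot at time $u$ as $\zeta_ua$. As in Step 2, $\zeta_u\to1$ at active times.

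Strictly between $s$ and $t$, neither this probe nor the run $y$ receives a nonzero gradient. The vectors $(y_u,\zeta_u)$ with $s\le u\le t$ therefore lie in a subspace of dimension at most two. It follows that the points $y_u/\zeta_u$, for active $u\in[s,t]$, lie on one line.

We may assume that these lines converge to a line $\ell$. It contains $\bar y_s$ and $\bar y_t$. Up to sign, its direction is the limiting direction of both $y_{s'}$ and $y_{t'}$.

Equation (8) for the pair $(s,s')$ gives $\eta q_s=y_{s'}+\mathcal O(1)$, so $\ell_s=\ell$. For the pair $(t',t)$ we eventually have $\eta\ne0$, since $\eta=0$ would imply $y_t/\zeta_t=y_{t'}/\zeta_{t'}$. Equation (9) then shows that $q_t$ is a multiple of $y_{t'}+\mathcal O(1)$. Hence $\ell_t\subseteq\ell=\ell_s$.

Thus every $\bar y_t$ lies in $\ell_{t_1}$. The area of the triangle tends to zero, which is a contradiction. ∎

## Appendix B. Proof of Proposition 1

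**Construction.** Let $T=(N-1)R$ and take a grid $\mathcal G$. Give each probe $(j,a,\phi)$ with $(a,\phi)\in\mathcal G$ its own copy of $\mathbb R^D$, and let $u$ range over the product of these copies. Let $b$ be the vector of all their starting points. Let $w_i(u)$ be $\theta(\|u\|)$ times the sum of the $i$-th components of all probes, each evaluated on its own block.

Scaling $\mathcal G$ by a positive factor scales $b$ and all $w_i$ by that factor. We may therefore fix $\mathcal G$ so that $\|b\|\le\frac12$ and $\|\nabla^2w_i\|\le\frac18$ everywhere. The function
$$
H(u)=\tfrac12\|u\|^2+\frac1N\sum_iw_i(u)=\tfrac12\|u\|^2-\theta(\|u\|)\langle b,u\rangle
$$
is then $\frac12$-strongly convex, with minimizer $b$.

Let $\varepsilon$ be the margin of $\psi$, and take $\rho\le\frac12$ from Lemma 1 with $A=\varepsilon^2/2$. Put $K=T+1$ and $\rho_k=2^{k-K}\rho$.

The variable $z$ consists of $K$ *levels* $z_1,\dots,z_K$, each a copy of $u$. Subscripts on $z$ now refer to levels. For scales $s_k>0$ chosen below, define the gates
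$$\theta_k=\theta\big(\|z_k/s_k-b\|/\rho_k\big)$$
and the functions
$$
G_{i,K+1}=\psi(y),\qquad G_{i,k}=s_k^2\,w_i(z_k/s_k)+\theta_k\,G_{i,k+1},\qquad f_i(x)=\tfrac12\|x\|^2+G_{i,1}.
$$
The starting point has $y=0$ and $z_k=s_kb$.

Each $G_{i,k}$ depends only on $(y,z_k,\dots,z_K)$, and it is bounded together with its first two derivatives. We choose $s_K,s_{K-1},\dots,s_1$ in this order, each large enough for the estimates below. When $s_k$ is chosen, the functions $G_{i,k+1}$ are already fixed.

**Part (a).** Since $\psi$ has compact support, the interval $[\lambda-1,\Lambda-1]$ contains $0$ as well as all eigenvalues of $\nabla^2\psi$. The Hessian of $G_{i,k}$ is the block-diagonal matrix with blocks $\nabla^2w_i$ and $\theta_k\nabla^2G_{i,k+1}$, plus terms involving derivatives of $\theta_k$.

Those terms are $\mathcal O(1/s_k)$ uniformly, and we make them at most $1/(8K)$ in norm. By downward induction, the eigenvalues of $\nabla^2G_{i,k}$ lie within $\frac18+\frac{K+1-k}{8K}$ of the interval. The case $k=1$ is (a).

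**Part (b).** Let $\bar G_k$ be the average of $G_{i,k}$ over $i$, and let
$$F_k=\tfrac12\|(y,z_k,\dots,z_K)\|^2+\bar G_k .$$
Write $F_k^0$ for its value at the starting point. Then $F_1=f$, $F_{K+1}=g$, and
$$
F_k=s_k^2H(z_k/s_k)+\tfrac12\|(y,z_{k+1},\dots,z_K)\|^2+\theta_k\bar G_{k+1}.
$$

If $\|z_k/s_k-b\|\le\rho_k$, then $\theta_k=1$. In that case
$$F_k-F_k^0\ge F_{k+1}-F_{k+1}^0,\qquad\|\nabla F_k\|\ge\|\nabla F_{k+1}\|,$$
and the first inequality is an equality when $z_k=s_kb$.

Otherwise the strong convexity of $H$ gives
$$
F_k-F_k^0\ge\tfrac14s_k^2\rho_k^2-\sup|\bar G_{k+1}|-F_{k+1}^0,\qquad\|\nabla_{z_k}F_k\|\ge\tfrac12s_k\rho_k-\mathcal O(1/s_k).
$$
For large $s_k$ the right-hand sides are at least $0$ and $1$, respectively. Induction over $k$ proves (b).

**Part (c).** Fix a run. The gradient of $\frac12\|x\|^2$ is the weight slot itself, so it can be absorbed into $\alpha_t$ and $\nu_t$. We may thus regard the run as one on the components $G_{i,1}$.

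We claim that at each time $t\le T$, the levels $k\ge t+1$ hold the same pair of slots after division by $s_k$. This is true at $t=0$. Suppose it holds at some $t<T$, and let $u$ be the common rescaled weight. The gradient of $G_{i,1}$ with respect to $(y,z_{t+2},\dots,z_K)$ is
$$\pi_t\nabla G_{i,t+2},\qquad\text{where }\pi_t=\theta_1\cdots\theta_{t+1}\text{ is evaluated at }x_t .$$

If $\pi_t=0$, these variables receive nothing. If $\pi_t\ne0$, then $\theta_{t+1}\neq0$, so
$$
\|u-b\|<2\rho_{t+1}=\rho_{t+2}\le\rho . \tag{10}
$$
All gates $k\ge t+2$ then equal one in a neighborhood of $x_t$. In both cases, each rescaled level $k\ge t+2$ receives $\gamma_t\pi_t\nabla w_{i_t}(u)$, and $y$ receives $\gamma_t\pi_t\nabla\psi(y_t)$. This proves the claim.

Now consider the schedule in which each $\gamma_t$ is replaced by the number $\gamma_t\pi_t$. We have shown that $y_t$ is its run on $\psi$. At its active times, (10) gives $\|u\|<1$, so the cutoff in $w_i$ has no effect. The rescaled level $K$ is therefore the run of all the probes under this schedule, and (10) gives (5).

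Consider $N-1$ consecutive steps among the first $T$. Some index is unused in them. Suppose both $y$-slots lie in $E_p$ at the start, and that they do not both lie in $E_{p+2}$ at the end. By Definition 2, they first leave $E_p$, $E_{p+1}$ and $E_{p+2}$ at three active times $t_1<t_2<t_3$. At these times $y_t\in\operatorname{supp}\psi$, and
$$
y_{t_1}\in E_p,\qquad y_{t_2}\in E_{p+1},\quad|y_{t_2}^{(p+1)}|>\varepsilon,\qquad|y_{t_3}^{(p+2)}|>\varepsilon .
$$
The triangle $y_{t_1}y_{t_2}y_{t_3}$ has base and height larger than $\varepsilon$, which contradicts Lemma 1.

So every $N-1$ steps add at most two coordinates. The run starts in $E_0$, and (c) follows. ∎

## Appendix C. Proofs of Theorems 1 and 2 and Corollary 1

Multiplying a function by a smooth radial cutoff preserves both gradient conditions of Definition 2, because the gradient of the cutoff at $y$ is a multiple of $y$. We regard vectors as matrices with one column.

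**Proof of Theorem 1.** Carmon et al. [17, Lemmas 1–3] construct, for every $D$, a $C^\infty$ function $\bar f$ on $\mathbb R^D$ with the following properties.

- It satisfies both gradient conditions of Definition 2 with $\varepsilon=\frac12$.
- $\bar f(0)\le0$, $|\bar f|\le12D$ and $\|\nabla\bar f\|\le23\sqrt D$, and $\|\nabla^2\bar f\|$ is bounded by an absolute constant.
- If $y^{(D)}=0$, then some $k$ has $|y^{(k)}|<1$ and $|\partial_k\bar f(y)|>1$.

Put $\psi(y)=2\,\theta\big(\|y\|/(50\sqrt D)\big)\bar f(y)$. This is a chain. By the product rule, $\|\nabla\psi\|\le47\sqrt D$, and $\|\nabla^2\psi\|$ is bounded by an absolute constant. Also $g(0)-\inf g\le24D$.

Suppose $y^{(D)}=0$. If $\|y\|\le50\sqrt D$, then $|\partial_kg(y)|=|y^{(k)}+2\partial_k\bar f(y)|>1$ for some $k$. Otherwise $\|\nabla g(y)\|\ge3\sqrt D$. In both cases $\|\nabla g(y)\|\ge1$.

Apply Proposition 1 with $D=2R+1$. The components are $L_0$-smooth for an absolute constant $L_0$, and the initial gap is at most $72R$. Every run has $\|\nabla f(x_t)\|\ge1$ for $t\le(N-1)R$.

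Replace $f_i(x)$ by
$$\frac{4\delta^2L_0}{L}\,f_i\Big(\frac{L}{2\delta L_0}\,x\Big)$$
and rescale $x_0$ accordingly. This maps two-slot runs to two-slot runs. The components become $L$-smooth, the gradient bound becomes $2\delta$, and the gap is at most $288RL_0\delta^2/L$. Take $c=1/(288L_0)$ and $R=\lfloor cL\Delta_f/\delta^2\rfloor$. ∎

**Proof of Theorem 2.** Let $\kappa'=(\kappa-1)/2\ge4$ and $r=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$. Define $\omega$ by $\omega(0)=\omega'(0)=0$ and $\omega''(s)=1-\theta(|s|/\varepsilon)$. Then $\omega'$ vanishes on $[-\varepsilon,\varepsilon]$, and $|\omega'(s)-s|\le2\varepsilon$. Put
$$
\psi_0(y)=\frac{\kappa'-1}4\Big[\omega\big(1-y^{(1)}\big)+\sum_{k<D}\omega\big(y^{(k)}-y^{(k+1)}\big)+(1-r)\,\omega\big(y^{(D)}\big)\Big].
$$
This function satisfies both gradient conditions of Definition 2, and $0\preceq\nabla^2\psi_0\preceq(\kappa'-1)I$.

If $\omega(s)$ is replaced by $s^2/2$, the minimizer of $\frac12\|y\|^2+\psi_0(y)$ is $(r,r^2,\dots,r^D)$, because $r+1/r-2=4/(\kappa'-1)$. By strong convexity, the actual minimizer $y_*$ tends to this vector as $\varepsilon\to0$. Choosing first $D$ large and then $\varepsilon$ small, we obtain
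$$
\operatorname{dist}(y_*,E_{2R})\ge\tfrac12r^{2R}\|y_*\|>0 .
$$

Let $\psi(y)=\theta\big(\log(1+\|y\|^2)/W\big)\psi_0(y)$ with $W\ge1$. This is a chain. The cutoff has gradient $\mathcal O\big(\frac1{W(1+\|y\|)}\big)$ and Hessian $\mathcal O\big(\frac1{W(1+\|y\|^2)}\big)$. The function $\psi_0$ grows at most quadratically, and its gradient at most linearly. Hence $\nabla^2\psi$ equals the cutoff times $\nabla^2\psi_0$, up to a uniform error $\mathcal O(1/W)$. For large $W$, the eigenvalues of $\nabla^2g$ lie in $[\frac34,\kappa'+\frac14]$, and $y_*$ minimizes $g$.

Proposition 1 now gives components with Hessian eigenvalues in $[\frac12,\frac\kappa2]$. We multiply them by $2\mu$. By part (b) the minimizer is $x_*=(y_*,z^0)$, and part (c) gives
$$\|x_t-x_*\|\ge\tfrac12r^{2R}\|x_0-x_*\|\qquad\text{for }t\le(N-1)R.$$
Finally, $\log(1/r)\le2/(\sqrt{\kappa'}-1)\le4/\sqrt{\kappa'}\le6/\sqrt\kappa$. ∎

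**Proof of Corollary 1.** Let $d$ be the dimension of the instance, with coordinates indexed modulo $d$. Define the isometry $C:\mathbb R^d\to\mathbb R^{d\times d}$ by $(Cx)_{kl}=x^{(k+l)}/\sqrt d$. Use the components
$$f_i(C^*X)+\tfrac L2\|X-CC^*X\|^2$$
and the starting point $Cx_0$. The curvature bounds and the gap are preserved, and the gradient at $Cx$ is $C\nabla f_i(x)$.

The entrywise square of a matrix in the range of $C$ has equal row sums and equal column sums. The two factors of Alada start as multiples of the all-one vector. By induction they remain so, and both slots remain in the range of $C$. The preconditioner is therefore a scalar at every step, and the iterates are the image under $C$ of a two-slot run. ∎

## Appendix D. Proof of Theorem 3

Let $X_t$ and $M_t$ be the slots after step 1. Then $X_{t+1}=X'_t-\eta\hat M_t$ and $\|X'_t-X_t\|\le r$, where $r=h\sqrt{mn}/2$. Put
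$$e_t=M_t-\nabla f(X'_t),\qquad\omega=BLr,\qquad\zeta=2\sigma^2/B+2\omega^2.$$
Let $A$, $\mathcal E$ and $\Gamma$ be the averages over $t<T$ of $\mathbb E\|\hat M_t\|^2$, $\mathbb E\|e_t\|^2$ and $\mathbb E\|\nabla f(X'_t)\|^2$, respectively.

Let $t_0\le t$ be the latest refresh. The error $e_t$ is the sum of three parts:

- the error of the refresh;
- the centered differences $\nabla F(X_{s+1};\xi_s)-\nabla F(X'_s;\xi_s)$ for $t_0\le s<t$;
- at most $B$ terms $\nabla f(X_s)-\nabla f(X'_s)$, whose sum has norm at most $\omega$.

Both $X'_s$ and $X_{s+1}$ are determined before $\xi_s$ is drawn, so the terms of the first two parts are martingale differences. Assumption 3 gives
$$
\mathbb E\|e_t\|^2\le\zeta+2L^2\eta^2\sum_{s=t_0}^{t-1}\mathbb E\|\hat M_s\|^2,\qquad\text{and so}\qquad\mathcal E\le\zeta+A/8 .
$$

Smoothness of $f$, inequality (4), the bound $\langle e_t,\hat M_t\rangle\le\|e_t\|^2+\frac14\|\hat M_t\|^2$ and $L\eta\le\frac14$ give
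$$
f(X_{t+1})\le f(X'_t)-\tfrac58\eta\|\hat M_t\|^2+\eta\|e_t\|^2,\qquad f(X'_t)\le f(X_t)+r\|\nabla f(X'_t)\|+\tfrac12Lr^2 .
$$
Sum over $t$ and take expectations. Using Jensen's inequality, $r/\eta\le4\omega$ and $Lr\le\omega$, we get
$$
\tfrac12A\le\frac{\Delta_f}{\eta T}+\zeta+4\omega\sqrt\Gamma+2\omega^2 .
$$
By (4), $\Gamma\le16A+2\mathcal E\le17A+2\zeta$. Therefore
$$
\Gamma\le\frac{34\Delta_f}{\eta T}+36\zeta+136\,\omega\sqrt\Gamma+68\,\omega^2 .
$$
Since $136\,\omega\sqrt\Gamma\le\frac12\Gamma+9248\,\omega^2$, this yields
$$\Gamma\le\frac{68\Delta_f}{\eta T}+\frac{144\sigma^2}B+18776\,\omega^2 .$$
Substituting $\eta$ and $\omega^2=B^2L^2h^2mn/4$ completes the proof. ∎

## References

[1] X. He, Y. Cai, J. Jia, C. Huang, W. Chen, and Z. Zheng, "Alada: Alternating adaptation of momentum method for memory-efficient matrix optimization," arXiv:2512.13034, 2025.

[2] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *ICML*, 2017.

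[3] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *NeurIPS*, 2018.

[4] Z. Wang, K. Ji, Y. Zhou, Y. Liang, and V. Tarokh, "SpiderBoost and momentum: Faster variance reduction algorithms," in *NeurIPS*, 2019.

[5] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *ICML*, 2021.

[6] K. Lv et al., "Full parameter fine-tuning for large language models with limited resources," in *ACL*, 2024.

[7] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[8] N. Le Roux, M. Schmidt, and F. Bach, "A stochastic gradient method with an exponential convergence rate for finite training sets," in *NeurIPS*, 2012.

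[9] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *NeurIPS*, 2013.

[10] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[11]  Y. Arjevani, "Limitations on variance-reduction and acceleration schemes for finite sums optimization," in *NeurIPS*, 2017.

[12] I. Safran and O. Shamir, "How good is SGD with random shuffling?" in *COLT*, 2020.

[13] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *COLT*, 2022.

[14] M. Menart, A. Nikolov, and O. Shamir, "Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory," arXiv:2607.24827, 2026.

[15] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[16] J. H. Williamson, "Low-storage Runge–Kutta schemes," *J. Comput. Phys.*, vol. 35, 1980.

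[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] P. Kergin, "A natural interpolation of $C^K$ functions," *J. Approx. Theory*, vol. 29, 1980.

[20] S. Horváth et al., "Natural compression for distributed deep learning," arXiv:1905.10988, 2019.
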